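# The deterministic complexity of time-dependent split variational inequalities with applications to traffic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many cost evaluations a deterministic method needs to compute a whole equilibrium curve with root-mean-square residual $\varepsilon$, in the worst case over all dimensions. The costs are monotone, Lipschitz continuous and independent of time, and equilibria exist in a fixed ball. The feasible sets depend convexly, with Lipschitz projections, on a data curve of smoothness $s\in[1,2]$. For one variational inequality the optimal order is $\varepsilon^{-1-1/s}$. It is $\varepsilon^{-3/2}$ for co-coercive costs and, up to logarithms, $\varepsilon^{-1}$ for gradient costs. The first two orders are attained by an anchored inertial method that advances time at every iteration. For the split problem the optimal order is $\varepsilon^{-3}$, or $\varepsilon^{-2}$ for gradient costs, even with affine data. These two orders are attained by solving independently at the points of a time grid. The upper bounds apply to capacitated traffic networks.

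*Key words and phrases:* Split variational inequality; time-dependent equilibrium; oracle complexity; anchoring; traffic network.

*2020 Mathematics Subject Classification:* 49J40; 90C33; 90C60; 47H05

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a Euclidean space $H$, and let $B:H\to H$. The problem VIP$(C,B)$ asks for $x^*\in C$ with

$$\langle Bx^*,x-x^*\rangle\ge0,\quad\forall x\in C. \tag{1.1}$$

Given two such problems and a linear map $F$, the split problem of Censor, Gibali and Reich [4] asks for a solution $x^*$ of VIP$(C_0,B_0)$ such that $Fx^*$ solves VIP$(C_1,B_1)$. In the traffic models of [5,18], demands and capacities vary with time, so the feasible sets move and the unknown is a curve. We call (1.1) the problem for *one city* and the split problem the problem for *two cities*.

Le [11] proved strong convergence of an anchored inertial Tseng-type method for the split problem without assuming co-coercivity. The equilibrium curve was then computed by running the method separately at each point of a time grid. This raises two questions. What does the whole curve cost? Can work done at one time be reused at another?

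For one city at a single time, anchored methods reach residual $\varepsilon$ with $O(\varepsilon^{-1})$ evaluations [3,6], which is optimal [16]. For gradient costs, $\varepsilon^{-1/2}$ evaluations suffice up to a logarithm [15]. Restarting on a grid of mesh $\varepsilon$ gives the orders $\varepsilon^{-2}$ and $\varepsilon^{-3/2}$ for the curve.

Tracking results such as [8,17] rely on contractivity or on bounds for the motion of the solutions. Neither is available here, since an equilibrium can move a distance of order one while the data hardly change. Klimm and Warode [10] compute exact curves for piecewise linear separable costs, and these can have exponentially many pieces. Giesen et al. [7] count the pieces of approximate solution paths of convex programs. We know of no earlier matching bounds on the number of evaluations needed for an equilibrium curve.

Under Assumption 3.1, we obtain the following orders for deterministic methods, root-mean-square residual $\varepsilon$ and unrestricted dimension. Here $s=1$ means Lipschitz data, and $s=2$ means data with a Lipschitz derivative.

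**Table 1.** Optimal number of evaluations for the whole curve.

| Costs | One city | Two cities |
|---|---|---|
| gradient | $\varepsilon^{-1}$, up to a factor $\log^3(1/\varepsilon)$ | $\varepsilon^{-2}$ |
| co-coercive | $\varepsilon^{-3/2}$ | $\varepsilon^{-3}$ |
| monotone and Lipschitz | $\varepsilon^{-1-1/s}$ | $\varepsilon^{-3}$ |

Our contributions are the following.

1. We give a single-loop method, with one evaluation and one projection per time step, that attains the last two entries for one city.
2. We prove that the exponent $3/2$ is necessary even when a single demand varies affinely. Smoothness beyond $s=2$ therefore gives no further gain.
3. We separate co-coercive from monotone costs for one city when $s<2$, although their static complexities agree.
4. We prove that for two cities the grid strategy of [11], used with a suitable static solver, is optimal. Reusing work saves at most a constant factor in the worst case.

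Section 2 collects the tools. Section 3 contains the algorithm and the upper and lower bounds. Section 4 treats traffic networks, and Section 5 concludes.

## 2. Preliminaries

All spaces are Euclidean. We write $P_C$ for the metric projection, $\mathcal N_C$ for the normal cone and $\mathbb B$ for the closed unit ball. The notation $a\lesssim b$ means $a\le cb$ with an absolute constant $c$.

**Definition 2.1.** A monotone $1$-Lipschitz operator $B$ is *co-coercive* if $\langle Bx-By,x-y\rangle\ge\|Bx-By\|^2$ for all $x,y$. It is a *gradient* if $B=\nabla f$ for a convex function $f$.

Gradients are co-coercive by the Baillon–Haddad theorem [1].

**Lemma 2.1.** *Let $B$ be monotone and $1$-Lipschitz, and put $R(x)=\|x-P_C(x-\frac12Bx)\|$.*

(i) *If $x\in C$ and $v\in Bx+\mathcal N_C(x)$, then $R(x)\le\|v\|/2$.*

(ii) *If $x^*$ solves* (1.1) *and $B$ is $m$-strongly monotone on $C$, with $0<m\le1$, then $\|x-x^*\|\le4R(x)/m$ for all $x\in H$.*

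(iii) *If $B=\nabla f$ and $x\in C$, then $R(x)^2\le f(x)-\inf_Cf$.*

**Proof.** Part (i) follows from $x=P_C(x+\frac12(v-Bx))$. Now put $y=P_C(x-\frac12Bx)$. The vector $2(x-y)-Bx+By$ lies in $By+\mathcal N_C(y)$ and has norm at most $3R(x)$. Hence $m\|y-x^*\|\le3R(x)$, which gives (ii). In (iii) we have $\langle Bx,y-x\rangle\le-2R(x)^2$, so $f(y)\le f(x)-\frac32R(x)^2$. ■

**Lemma 2.2** (see [2]). *Let $f$ be convex with $L$-Lipschitz gradient, and let $y^*$ minimize $f$ on $C$. From any $y^0$, the accelerated projected gradient method uses $j\ge1$ gradients to produce $y^j\in C$ with*

$$f(y^j)-f(y^*)\le 2L\|y^0-y^*\|^2/(j+1)^2.$$

In particular, if $f$ is $m$-strongly convex, then $O(\sqrt{L/m})$ gradients halve the distance to $y^*$.

## 3. Main Results

Time runs over $[0,1]$. The data range over a convex subset $\Sigma$ of a Euclidean space, and each $\sigma\in\Sigma$ determines a nonempty closed convex set $C(\sigma)$. Fix $s\in[1,2]$.

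**Assumption 3.1.**

(A1) *The set $\{(\sigma,x):\sigma\in\Sigma,\ x\in C(\sigma)\}$ is convex, and $\|P_{C(\sigma)}w-P_{C(\sigma')}w\|\le\|\sigma-\sigma'\|$ for all $w,\sigma,\sigma'$.*

(A2) *The curve $\sigma:[0,1]\to\Sigma$ is $1$-Lipschitz. If $s>1$, it is differentiable and $\|\dot\sigma(t)-\dot\sigma(t')\|\le|t-t'|^{s-1}$.*

(A3) *The operator $B$ is monotone and $1$-Lipschitz on $H$, and $\|B0\|\le1$. For each $\sigma\in\Sigma$,* VIP$(C(\sigma),B)$ *has a solution in $\mathbb B$.*

*For two cities, both satisfy these conditions with the same curve $\sigma$. In addition $\|F\|\le1$, and the split problem has a solution in $\mathbb B$ for each $\sigma\in\Sigma$.*

Other finite constants reduce to these by rescaling. As in the stopping test of [11], the residual for one city is

$$R(\sigma,x)=\|x-P_{C(\sigma)}(x-\tfrac12Bx)\|.$$

For two cities it is $R(\sigma,x)=\big(R_0(\sigma,x)^2+R_1(\sigma,Fx)^2\big)^{1/2}$. In both cases, (A1) gives

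$$|R(\sigma,x)-R(\sigma',x)|\le\sqrt2\,\|\sigma-\sigma'\|. \tag{3.1}$$

**Definition 3.1.** An *$\varepsilon$-solution* is a measurable curve $x(\cdot)$ with

$$\int_0^1R(\sigma(t),x(t))^2\,dt\le\varepsilon^2.$$

A *method* is a deterministic procedure that knows everything except the cost operators, which it may evaluate at adaptively chosen points. The *complexity* of a class is the least $N$ such that some method finds an $\varepsilon$-solution of every instance, in every dimension, with at most $N$ evaluations.

### 3.1. The Proposed Algorithm

**Algorithm 3.1.** Anchored inertial method with a moving clock

**Initialization:** Take an integer $K\ge1$, a number $\alpha\in(0,1]$ and nonempty closed convex sets $D_0,\dots,D_K$. Put $D_k=D_0$ for $k<0$, and $x^{-K-2}=x^{-K-1}=0$.

**for** $k=-K-1,\dots,K-1$ **do**

**Step 1 (Extrapolation).** $w^k=x^k+(x^k-x^{k-1})$.

**Step 2 (Anchored projection).**

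$$x^{k+1}=P_{D_{k+1}}\Big(\frac{x^k-\frac14Bw^k}{1+\alpha}\Big).$$

**end for**

**Output:** $x(0)=x^0$, and $x(t)=x^k$ for $(k-1)/K<t\le k/K$.

**Remark 3.1.** The algorithm makes $2K+1$ evaluations. The first half of the run is a warm-up at time zero. The method combines Malitsky's reflected step [12], a constant anchor, and projection onto a moving set as in Moreau's catching-up scheme [13].

### 3.2. Convergence Analysis

We compare consecutive iterates with each other, so no bound on the motion of the equilibria is needed. The first lemma measures how far normals to different feasible sets are from being monotone.

**Lemma 3.1.** *Assume* (A1). *Let $\nu\in\mathcal N_{C(\sigma)}(x)$ and $\nu'\in\mathcal N_{C(\sigma')}(x')$. Then*

$$\langle\nu'-\nu,x'-x\rangle\ge-\|\sigma'-\sigma\|\,\|\nu'-\nu\|. \tag{3.2}$$

*Moreover, each triple $(\sigma,x,\nu)$ can be assigned a vector $p$ with $\|p\|\le\|\nu\|$, in such a way that*

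$$\langle\nu'-\nu,x'-x\rangle\ge\langle p'-p,\sigma'-\sigma\rangle. \tag{3.3}$$

**Proof.** For $\lambda>0$ put $y=P_{C(\sigma')}(x+\lambda\nu)$. Since $x=P_{C(\sigma)}(x+\lambda\nu)$, we have $\|y-x\|\le\|\sigma'-\sigma\|$. Monotonicity of $\mathcal N_{C(\sigma')}$ gives

$$\langle\nu'-\nu-(x-y)/\lambda,\;x'-y\rangle\ge0.$$

Letting $\lambda\to\infty$ proves (3.2).

Next put $\psi(\xi)=\sup_{y\in C(\xi)}\langle\nu,y\rangle$, so that $\psi(\sigma)=\langle\nu,x\rangle$. By (A1), $\psi$ is finite, concave and $\|\nu\|$-Lipschitz on $\Sigma$. The function $\sup_{\xi\in\Sigma}\{\psi(\xi)-\|\nu\|\,\|\cdot-\xi\|\}$ extends it to the whole space with the same properties. Let $p$ be a supergradient of this extension at $\sigma$. Then $\|p\|\le\|\nu\|$ and $\langle\nu,x'-x\rangle\le\langle p,\sigma'-\sigma\rangle$. Adding the same inequality with the triples exchanged gives (3.3). ■

For the iterates of Algorithm 3.1 put $d^k=x^k-x^{k-1}$. For $k\ge-K$ put

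$$g^k=\tfrac14(Bx^k-Bw^{k-1}),\qquad \nu^k=-d^k-\alpha x^k-\tfrac14Bw^{k-1}.$$

Step 2 says that $\nu^k\in\mathcal N_{D_k}(x^k)$. Define

$$r^k=\alpha x^k+\tfrac14Bx^k+\nu^k=g^k-d^k,\qquad \Phi_k=\|r^k\|^2+\|g^k\|^2.$$

An energy of this kind was used by Cai and Zheng [3] for a fixed set without an anchor.

**Lemma 3.2.** *Let $B$ be $1$-Lipschitz and $k\ge-K$. Write $d=d^{k+1}$, and let $\Delta r,\Delta\nu,\Delta B$ be the increments of $r^k,\nu^k,Bx^k$ from $k$ to $k+1$. Then*

$$(1+\tfrac\alpha2)\Phi_{k+1}-\Phi_k+\Big[\tfrac14\|\Delta r\|^2+\alpha\|d\|^2+\tfrac12\langle\Delta B,d\rangle\Big]\le-2\langle\Delta\nu,d\rangle. \tag{3.4}$$

**Proof.** Put $g=g^{k+1}$, $e=\Delta r-g=-(d-d^k)-g^k$ and $Q=\|e\|^2+\|g^k\|^2$. Since $r^{k+1}=g-d$, expanding the squares gives

$$\Phi_{k+1}-\Phi_k=-2\langle\Delta r,d\rangle+2\|g\|^2-Q.$$

Lipschitz continuity gives $\|g\|\le\frac14\|d-d^k\|=\frac14\|e+g^k\|$. Therefore

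$$\|g\|^2\le\tfrac18Q,\qquad \|\Delta r\|^2\le2\|e\|^2+2\|g\|^2\le\tfrac94Q.$$

Also $\frac\alpha2\Phi_{k+1}\le\alpha\|d\|^2+\frac32\|g\|^2$. As $\frac7{16}+\frac9{16}=1$, these estimates yield

$$(1+\tfrac\alpha2)\Phi_{k+1}-\Phi_k+\tfrac14\|\Delta r\|^2\le-2\langle\Delta r,d\rangle+\alpha\|d\|^2.$$

Substituting $\Delta r=\alpha d+\frac14\Delta B+\Delta\nu$ on the right gives (3.4). ■

**Theorem 3.1.** *Consider one city under Assumption 3.1.*

(a) *Let $B$ be co-coercive, and take $\alpha=K^{-2/3}$ and $D_k=C(\sigma(k/K))$. Then Algorithm 3.1 gives*

$$\sup_tR(\sigma(t),x(t))\lesssim K^{-2/3}.$$

(b) *For general $B$, let $\hat\sigma$ be the piecewise linear interpolant of $\sigma$ on $n=\lceil K^{1/(s+1)}\rceil$ equal cells. Take $\alpha=K^{-s/(s+1)}$ and $D_k=C(\hat\sigma(k/K))\cap3\mathbb B$. Then*

$$\Big(\int_0^1R(\sigma(t),x(t))^2dt\Big)^{1/2}\lesssim K^{-s/(s+1)}.$$

**Proof.** Let $\sigma_k$ be the parameter used in $D_k$. We first make two estimates common to both cases.

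Since $D_0$ meets $\mathbb B$, we have $\|x^{-K}\|\le5/4$ and $\Phi_{-K}\le3$. For $k<0$ the set does not move, so the right side of (3.4) is nonpositive. As $\alpha\ge K^{-2/3}$,

$$\Phi_0\le3(1+\alpha/2)^{-K}\le3e^{-K^{1/3}/4}\lesssim K^{-2}. \tag{3.5}$$

Next write $\nu^k=\hat\nu^k+\theta_kx^k$ with $\hat\nu^k\in\mathcal N_{C(\sigma_k)}(x^k)$. In (a) take $\theta_k=0$. In (b) take $\theta_k\ge0$, with $\theta_k=0$ unless $\|x^k\|=3$. This is possible because $C(\sigma_k)$ meets the interior of $3\mathbb B$.

Put $a=\alpha+\theta_k$, and let $x^*\in\mathbb B$ solve the problem at $\sigma_k$. Since $r^k-ax^k=\frac14Bx^k+\hat\nu^k$, monotonicity gives $\langle r^k-ax^k,x^k-x^*\rangle\ge0$. Hence $a\|x^k\|\le\|r^k\|+2a$. If $\theta_k>0$, this forces $a\le\|r^k\|$. In every case, using Lemma 2.1(i),

$$a\|x^k\|\le3\|r^k\|+2\alpha,\qquad R(\sigma_k,x^k)\le8\|r^k\|+4\alpha. \tag{3.6}$$

(a) We have $\Delta\nu=\Delta r-\alpha d-\frac14\Delta B$. By co-coercivity and the Cauchy–Schwarz inequality, $\|\Delta\nu\|^2$ is at most $4+1+\frac18<6$ times the bracket in (3.4). By (3.2), the right side of (3.4) is at most

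$$2\|\Delta\nu\|/K\le\|\Delta\nu\|^2/6+6/K^2.$$

Thus $(1+\alpha/2)\Phi_{k+1}\le\Phi_k+6/K^2$. By induction, for $k\ge0$,

$$\Phi_k\le\max\{\Phi_0,\,12/(\alpha K^2)\}\lesssim\alpha^2.$$

Now apply (3.6) and (3.1).

(b) All iterates lie in $3\mathbb B$, so $r^k$ and $Bx^k$ are bounded by absolute constants. By (3.6), so are the vectors $\hat\nu^k$, and hence the vectors $p^k$ assigned to them by Lemma 3.1. The normal cone of $3\mathbb B$ is monotone. With $b_k=\sigma_{k+1}-\sigma_k$, it follows that

$$\langle\Delta\nu,d\rangle\ge\langle p^{k+1}-p^k,b_k\rangle.$$

By (A2), $\|\hat\sigma(t)-\sigma(t)\|\le n^{-s}\le\alpha$, and the derivative of $\hat\sigma$ has total variation at most $2n^{2-s}$. Therefore

$$\|b_k\|\le1/K,\qquad\sum_{k=1}^{K-1}\|b_k-b_{k-1}\|\le2n^{2-s}/K.$$

Sum (3.4) over $0\le k<K$, discard the nonnegative brackets, and sum by parts. With (3.5), this gives

$$\frac\alpha2\sum_{k=1}^K\Phi_k\le\Phi_0-2\sum_{k=0}^{K-1}\langle p^{k+1}-p^k,b_k\rangle\lesssim\frac{n^{2-s}}K.$$

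Hence $K^{-1}\sum_{k=1}^K\Phi_k\lesssim n^{2-s}/(\alpha K^2)\lesssim\alpha^2$. Again (3.6) and (3.1) finish the proof. ■

For gradient costs we use many cheap corrections on fine time scales and a few expensive ones on coarse scales. The idea of distributing work in this way is familiar from multilevel methods [9].

**Proposition 3.1.** *For one city with gradient costs under Assumption 3.1, and $0<\varepsilon\le\frac12$, the bound $\sup_tR(\sigma(t),x(t))\lesssim\varepsilon$ can be reached with $O(\varepsilon^{-1}\log^3(1/\varepsilon))$ evaluations.*

**Proof.** Put $\ell=\lceil\log_2(1/\varepsilon)\rceil$ and $\delta=\varepsilon/\ell$. At each multiple $t$ of $2^{-\ell}$ in $[0,1)$ we construct a pair $(x,v)$ with $v\in Bx+\mathcal N_{C(\sigma(t))}(x)$.

Let $t'$ be an odd multiple of $h=2^{-l}$, where $1\le l\le\ell$. Suppose that $(x,v)$ is known at the coarser time $t'-h$. Put $\lambda=1+(h/\delta)^2$, and let $x'$ minimize

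$$\varphi(y)=f(y)-\langle v,y\rangle+\|y-x\|^2/(2\lambda)$$

on $C'=C(\sigma(t'))$. Then $v'=v-(x'-x)/\lambda$ lies in $Bx'+\mathcal N_{C'}(x')$. With $X=\|v'-v\|$ and $Y=\|Bx'-Bx\|$, co-coercivity and (3.2) give

$$-\lambda X^2=\langle v'-v,x'-x\rangle\ge Y^2-h(X+Y)\ge-hX-h^2/4.$$

Hence $X\le2h/\sqrt\lambda\le2\delta$ and $\|x'-x\|\le2\lambda\delta$. At time $0$ we use $(x,v)=(0,0)$ and $\lambda=1/\delta$. There (A3) gives $\|x'\|\le1$, so the same two bounds hold.

By Lemma 2.2, $O(\sqrt\lambda\,\ell)$ evaluations starting from $x$ produce $y$ with $\|y-x'\|\le\delta$. Put

$$x''=P_{C'}(y-\tfrac12\nabla\varphi(y)),\qquad a=2(y-x'')-\nabla\varphi(y)+\nabla\varphi(x'').$$

The map $y\mapsto x''$ is nonexpansive and fixes $x'$, so $\|x''-x'\|\le\delta$ and $\|a\|\le8\delta$. The vector $v''=v-(x''-x)/\lambda+a$ lies in $Bx''+\mathcal N_{C'}(x'')$ and satisfies $\|v''-v\|\le11\delta$. We store $(x'',v'')$ at time $t'$.

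Every stored pair arises from at most $\ell+1$ such steps, so its second component has norm $O(\varepsilon)$. Lemma 2.1(i) and (3.1) give the required accuracy for the piecewise constant curve. The total work is

$$O\Big(\ell\delta^{-1/2}+\sum_{l=1}^\ell2^l(1+2^{-l}/\delta)\,\ell\Big)=O(\ell^3/\varepsilon).\qquad■$$

**Proposition 3.2.** *For two cities under Assumption 3.1, and $0<\varepsilon\le\frac12$, independent static solves on a grid of mesh $\varepsilon$ give $\sup_tR(\sigma(t),x(t))\lesssim\varepsilon$ with $O(\varepsilon^{-3})$ evaluations. For gradient costs, $O(\varepsilon^{-2})$ evaluations suffice.*

**Proof.** By (3.1), it suffices to treat one time with $O(\varepsilon^{-2})$ evaluations, or $O(\varepsilon^{-1})$ for gradient costs. Let $x^*\in\mathbb B$ solve the split problem at that time.

In general we use a fixed-step, unanchored form of the corrections in [11,19]. For $z_0=x$ and $z_1=Fx$ put

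$$y_j=P_{C_j}(z_j-\tfrac12B_jz_j),\qquad v_j=z_j-y_j-\tfrac12(B_jz_j-B_jy_j),\qquad v=v_0+F^*v_1.$$

Since $v_j\in\frac12B_jy_j+\mathcal N_{C_j}(y_j)$, monotonicity gives

$$\langle v,x-x^*\rangle\ge\sum_j\langle v_j,z_j-y_j\rangle\ge R^2/2,$$

where $R=R(\sigma,x)$. Also $\|v\|^2\le9R^2/2$. The step $x\mapsto x-v/9$ therefore lowers $\|x-x^*\|^2$ by at least $R^2/18$. Starting from $0$, it reaches $R\le\varepsilon$ within $18\varepsilon^{-2}$ steps.

For gradient costs, apply Lemma 2.2 from the origin to $f_0(x)+f_1(y)+\frac12\|Fx-y\|^2$ on $C_0\times C_1$. The point $(x^*,Fx^*)$ minimizes each of the three terms. After $O(\varepsilon^{-1})$ steps, each term is thus within $\varepsilon^2$ of its minimum. Lemma 2.1(iii) and the $\frac52$-Lipschitz continuity of $R_1(\sigma,\cdot)$ give $R(\sigma,x)\lesssim\varepsilon$. ■

### 3.3. Lower Bounds

Shift operators and resisting oracles are classical tools for a single equation [14,16]. Here many equations share one hidden operator, and we must show that one evaluation cannot advance them all at once.

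Fix $0<\mu\le2^{-9}$ and an integer $n\ge1$, and put $\beta=1-\mu$. Let $E=\mathbb R^{2n}$ be a coordinate subspace of $\mathbb R^d$. For $t\in\mathbb R$ put

$$\gamma(t)=n^{-1/2}(\cos2\pi jt,\ \sin2\pi jt)_{j=1}^n\in E.$$

Then $\|\gamma\|=1$, $\|\dot\gamma\|\le2\pi n$, $\|\ddot\gamma\|\le(2\pi n)^2$, and

$$\int_0^1\langle b,\gamma(t)\rangle^2dt=\frac{\|b\|^2}{2n},\quad b\in E. \tag{3.7}$$

Let $U$ be a linear map on $\mathbb R^d$ with $\|U\|\le1$ and range orthogonal to $E$. Put

$$M=I-\beta U,\qquad u^*(t)=\sqrt\mu\,M^{-1}\gamma(t).$$

For $u\in\mathbb R^d$ and $b\in E$,

$$2\langle Mu,u\rangle\ge\|Mu\|^2+\mu\|u\|^2,\qquad\langle b,u\rangle=\langle b,Mu\rangle,\qquad\sqrt\mu\,\|M^{-1}b\|\le\|b\|. \tag{3.8}$$

The first relation follows from $\|u-Mu\|\le\beta\|u\|$. The last follows from

$$\|y\|^2=\|b\|^2+\beta^2\|Uy\|^2\quad\text{for }y=M^{-1}b. \tag{3.9}$$

In particular, $\|u^*(t)\|\le1$ and $u^*$ is $2\pi n$-Lipschitz.

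Call $U$ *admissible* if also $\|u^*(t)\|^2\ge\frac14$ for all $t$. For such $U$ define

$$\chi(t,u)=\max\{0,\ \tfrac14-\langle P_{\mathbb B}u,u^*(t)\rangle\}.$$

This function is $1$-Lipschitz in $u$ and $2\pi n$-Lipschitz in $t$. It vanishes at $u=u^*(t)$, so $\chi(t,u)\le\min\{\frac54,\|u-u^*(t)\|\}$.

**Lemma 3.3.** *Let $d$ be sufficiently large in terms of $n$ and $\mu$. Suppose that a deterministic procedure submits $N\le2^{-9}n/\mu$ vectors $u$. For each it receives $Uu$, $U^*u$ and the function $t\mapsto\langle u,u^*(t)\rangle$. It then returns a measurable curve $u(\cdot)$. For some admissible $U$,*

$$\int_0^1\chi(t,u(t))\,dt\ge\tfrac18.$$

**Proof.** *Answering the queries.* We maintain subspaces $V\subset W$ and define $U$ on $V$, starting with $V=\{0\}$ and $W=E$. When $u$ is submitted, we first add it to $W$. If $u\notin V$, let $q$ be the unit vector along $P_{V^\perp}u$. Choose a unit vector $e\perp W$, set $Uq=e$, and add $q$ to $V$ and $e$ to $W$.

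All later images, including those in the final completion, will be orthogonal to the current $W$. At every stage, the final operator therefore satisfies

$$P_WU=UP_V,$$

and the right side is already known. This determines $U^*u$ for $u\in W$. For $b\in E$ and $y=M^{-1}b$, it also gives

$$P_Wy=b+\beta UP_V(P_Wy). \tag{3.10}$$

Since $\beta<1$, this equation determines $P_Wy$, and hence $\langle u,u^*(t)\rangle$ for $u\in W$. All answers can thus be given consistently.

*Bounding what has been revealed.* The map $U$ is isometric on $V$, with range orthogonal to $E$. So (3.10) gives $\|P_Wy\|^2=\|b\|^2+\beta^2\|P_Vy\|^2$, and at every stage

$$\|P_{W\cap V^\perp}\,y\|\le\|b\|. \tag{3.11}$$

Let $(q_j,e_j)$ be the at most $N$ pairs created. When $q_j$ is chosen, it lies in $W\cap V^\perp$. By (3.11), the linear functional $b\mapsto\langle M^{-1}b,q_j\rangle$ on $E$ has norm at most one. After the last query, (3.10) reads

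$$P_Wy=b+\beta\sum_j\langle y,q_j\rangle e_j.$$

Using (3.7), we obtain

$$\int_0^1\|P_Wu^*(t)\|^2dt\le\mu\Big(1+\frac N{2n}\Big)\le2^{-8}. \tag{3.12}$$

*Completing the operator.* Put $Z_0=W\cap V^\perp$ and choose $k\ge1$ with $\beta^{2k}\le\frac12$. Since $\dim W\le2n+2N$, for large $d$ the space $W^\perp$ contains $2^8$ mutually orthogonal subspaces of dimension $k\dim Z_0$. One of them, say $T$, satisfies

$$\int_0^1\|P_TP_{\mathbb B}u(t)\|^2dt\le2^{-8}. \tag{3.13}$$

Split $T$ orthogonally into $Z_1,\dots,Z_k$, each of dimension $\dim Z_0$. Let $U$ map $Z_{i-1}$ isometrically onto $Z_i$, and let it vanish on $Z_k$ and on $(W\oplus T)^\perp$. Then $U$ is a partial isometry with all the promised properties.

For $b\in E$, the vector $y=M^{-1}b$ lies in $W\oplus T$. By (3.11),

$$\|P_{Z_k}y\|=\beta^k\|P_{Z_0}y\|\le\beta^k\|b\|.$$

Since $\|Uy\|^2=\|y\|^2-\|P_{Z_k}y\|^2$, identity (3.9) gives $2\mu\|y\|^2\ge(1-\beta^2)\|y\|^2\ge\|b\|^2/2$. Thus $U$ is admissible. Finally,

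$$\langle P_{\mathbb B}u(t),u^*(t)\rangle\le\|P_Wu^*(t)\|+\|P_TP_{\mathbb B}u(t)\|.$$

By (3.12) and (3.13), the right side has integral at most $\frac18$. ■

**Theorem 3.2.** *There is an absolute $\varepsilon_0>0$ such that the following hold under Assumption 3.1, for $0<\varepsilon\le\varepsilon_0$ and $1\le s\le2$.*

(i) *For one city with co-coercive costs, the complexity is $\Theta(\varepsilon^{-3/2})$.*

(ii) *For one city with monotone costs, it is $\Theta(\varepsilon^{-1-1/s})$.*

(iii) *For two cities with co-coercive or monotone costs, it is $\Theta(\varepsilon^{-3})$.*

(iv) *For two cities with gradient costs, it is $\Theta(\varepsilon^{-2})$.*

(v) *For one city with gradient costs, it is $\Omega(\varepsilon^{-1})$ and $O(\varepsilon^{-1}\log^3(1/\varepsilon))$.*

*The lower bound in* (ii) *holds for linear costs. The other lower bounds hold for a scalar affine curve $\sigma$.*

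**Proof.** The upper bounds follow from Theorem 3.1 and Propositions 3.1 and 3.2.

In each instance below, the first city has $C(\sigma)=\{\sigma\}\times[-2,2]^{d'}$ for a suitable $d'$. Its cost is $A/\Lambda$, where $\Lambda$ is a large absolute constant. Except in (ii), $\Sigma=[0,1]$ and $\sigma(t)=t$. The second city, when present, has $C_1=\{0\}$ and $B_1=0$, so its residual is $\|Fx\|$.

The exhibited solutions have norm at most $3$. Dividing the sets and data by $3$ and replacing $B$ by $B(3\,\cdot)/3$ gives Assumption 3.1, and divides residuals by $3$. We write $R=R(\sigma(t),x)$ and use $\Delta$ for differences between two points.

(i) Take $n=\lfloor1/(4\pi\sqrt\mu)\rfloor$, so that $\sqrt\mu\,\gamma$ is $\frac12$-Lipschitz. For $x=(\tau,u)$ put

$$A(\tau,u)=\big(\tau,\ Mu-\sqrt\mu\,\gamma(\tau)\big).$$

By (3.8),

$$\begin{aligned}\langle\Delta A,\Delta x\rangle&\ge|\Delta\tau|^2+\tfrac12\|M\Delta u\|^2+\tfrac\mu2\|\Delta u\|^2-\tfrac12|\Delta\tau|\,\|M\Delta u\|\\&\ge\tfrac34|\Delta\tau|^2+\tfrac14\|M\Delta u\|^2+\tfrac\mu2\|\Delta u\|^2.\end{aligned} \tag{3.14}$$

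Thus $A/\Lambda$ is co-coercive and $\mu/(2\Lambda)$-strongly monotone. The solution at time $t$ is $(t,u^*(t))$, so Lemma 2.1(ii) gives $R\gtrsim\mu\chi(t,u)$.

One evaluation can be simulated by one query in Lemma 3.3. Hence a method using at most $2^{-9}n/\mu$ evaluations has root-mean-square residual $\gtrsim\mu$ on some instance. Taking $\mu$ to be a large constant multiple of $\varepsilon$ proves (i).

(ii) Take $n=\lfloor(2\mu)^{-1/s}/(2\pi)\rfloor$, $\Sigma=\{z\in E:\|z\|\le\mu\}$ and $\sigma(t)=\mu\gamma(t)$. Then $\|\dot\sigma\|\le1$ and

$$\|\Delta\dot\sigma\|\le2\pi n\mu\min\{2,2\pi n|\Delta t|\}\le2\mu(2\pi n)^s|\Delta t|^{s-1}\le|\Delta t|^{s-1}.$$

So (A2) holds. For $x=(z,a,u)\in E\times E\times\mathbb R^d$ put

$$A(z,a,u)=\big(a,\ \mu a-z,\ Mu-\sqrt\mu\,a\big).$$

By (3.8), $\langle Ax,x\rangle\ge\frac\mu2(\|a\|^2+\|u\|^2)$. Thus $A$ is monotone, and it is $\mu/2$-strongly monotone on each $C(\sigma)$.

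The solution for $\sigma\in\Sigma$ is $(\sigma,\sigma/\mu,\mu^{-1/2}M^{-1}\sigma)$. At time $t$ its last component is $u^*(t)$, so again $R\gtrsim\mu\chi(t,u)$. Since $n/\mu\gtrsim\mu^{-1-1/s}$, Lemma 3.3 proves (ii).

(iii) Add a scalar variable $\omega$ to the instance in (i). With $G=\frac12\sqrt\mu\,\chi$, put

$$A(\tau,u,\omega)=\big(\tau,\ Mu-\sqrt\mu\,\gamma(\tau),\ \omega-G(\tau,u)\big),\qquad F(\tau,u,\omega)=\omega.$$

We have

$$|\Delta G|^2\le\tfrac\mu2\|\Delta u\|^2+\tfrac18|\Delta\tau|^2,\qquad \Delta\omega\,(\Delta\omega-\Delta G)\ge\tfrac12|\Delta\omega|^2-\tfrac12|\Delta G|^2.$$

Together with (3.14), these give

$$\langle\Delta A,\Delta x\rangle\gtrsim|\Delta\tau|^2+\|M\Delta u\|^2+\mu\|\Delta u\|^2+|\Delta\omega|^2\gtrsim\|\Delta A\|^2.$$

So the cost is co-coercive. The point $(t,u^*(t),0)$ solves the split problem.

At any point, $|\tau-t|\le R$ and $|\omega|\le R$. If $|\omega|\le1$, the projection in the last coordinate is inactive, because $0\le G\le1$. In that case $|\omega-G(\tau,u)|\le2\Lambda R$. If $|\omega|>1$, then $G\le1<R$. In both cases $G(\tau,u)\lesssim R$. Since $G$ is $\frac14$-Lipschitz in $\tau$, we conclude that

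$$R\gtrsim\sqrt\mu\,\chi(t,u).$$

One evaluation still needs only one query, because $P_{\mathbb B}u$ is a known multiple of $u$. Take $\mu$ to be a large constant multiple of $\varepsilon^2$. Then $n/\mu\gtrsim\varepsilon^{-3}$, and Lemma 3.3 proves (iii).

(iv) Take $n=\lfloor1/(2\pi\mu)\rfloor$. On $E$ put $\psi(z)=\zeta(\|z\|^2)z$, where $\zeta$ is a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Define

$$\varphi(\tau,z)=\tfrac12\tau^2+\tfrac12\|z\|^2-\kappa\mu^2\langle\psi(z/\mu),\gamma(\tau)\rangle.$$

The Hessian of the last term has norm $O(\kappa)$. Fix a small absolute $\kappa\in(0,1)$ for which $\frac12I\preceq\nabla^2\varphi\preceq\frac32I$. Then $\varphi(\tau,\cdot)$ is minimized at $z=\kappa\mu\gamma(\tau)$.

For $x=(\tau,z,a,u,w)\in\mathbb R\times E\times E\times\mathbb R^d\times\mathbb R^d$, let $A=\nabla f$, where

$$f(x)=\varphi(\tau,z)+\tfrac12\|w-\beta Uu-\sqrt\mu\,a\|^2,\qquad Fx=\tfrac12(z-\kappa\mu a,\ u-w).$$

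The point $(t,\kappa\mu\gamma(t),\gamma(t),u^*(t),u^*(t))$ solves the split problem. One gradient needs two queries, one for $U$ and one for $U^*$.

Put $S_a(u)=P_{[-2,2]^d}(\beta Uu+\sqrt\mu\,a)$. The feasible set is a product, so we may apply Lemma 2.1(ii) to the blocks $z$ and $w$ separately, with the other variables frozen. This gives

$$\|z-\kappa\mu\gamma(\tau)\|\lesssim R,\qquad\|w-S_a(u)\|\lesssim R.$$

Since $|\tau-t|\le R$ and $\|Fx\|\le R$, it follows that

$$\|a-\gamma(t)\|\lesssim R/\mu,\qquad\|u-S_a(u)\|\lesssim R.$$

Suppose that $\|a\|\le2$. Then the $\beta$-contraction $S_a$ has the fixed point $\sqrt\mu\,M^{-1}a$, which by (3.8) lies within $\|a-\gamma(t)\|$ of $u^*(t)$. Hence $\|u-u^*(t)\|\lesssim R/\mu$. If $\|a\|>2$, then $R\gtrsim\mu$. In both cases $R\gtrsim\mu\chi(t,u)$. As $n/\mu\gtrsim\mu^{-2}$, Lemma 3.3 proves (iv).

(v) Let a method use at most $N\ge1$ evaluations, and put $h=1/(2N)$. Fix a smooth function $\eta$ with compact support in $(0,1)\times(-2,2)$ and with $\eta(\tau,u)=u$ on $[\frac14,\frac34]\times[-1,1]$. For signs $\vartheta_i=\pm1$, let $A$ be the gradient of

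$$\tfrac12(\tau^2+u^2)-\kappa h^2\sum_{i=0}^{2N-1}\vartheta_i\,\eta(\tau/h-i,\ u/h).$$

For a small absolute $\kappa$, the Hessian lies between $\frac12I$ and $\frac32I$. On the middle half of the $i$-th time cell, the solution has $u=\kappa h\vartheta_i$.

Run the method with all signs positive. At least $N$ of the strips $ih<\tau<(i+1)h$ contain no query, and reversing their signs leaves the output unchanged. The two solution curves differ by $2\kappa h$ on a set of measure at least $\frac14$. By Lemma 2.1(ii), the root-mean-square residual is $\gtrsim h$ for one of the two instances. Hence $N\gtrsim\varepsilon^{-1}$. ■

## 4. Application

In the traffic model of [5,11,18], each route serves one origin–destination pair. The feasible route flows form the set

$$C(\sigma)=\{x:\ \underline x\le x\le\overline x,\ \Psi x=\rho\},\qquad\sigma=(\rho,\underline x,\overline x),$$

where $\Psi$ is the pair–route incidence matrix and $\rho$ is the demand. These constraints are jointly linear in $(\sigma,x)$, which gives the convexity in (A1).

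For one pair, the projection of $w$ is obtained by clipping each $w_r+\theta$ to $[\underline x_r,\overline x_r]$, with $\theta$ chosen to meet the demand. Changing the capacities at fixed $\theta$ moves this vector by at most $\|\Delta\underline x\|_1+\|\Delta\overline x\|_1$ in the $\ell^1$ norm. Readjusting $\theta$ moves all its coordinates in the same direction. Summing over the pairs gives

$$\|P_{C(\sigma)}w-P_{C(\sigma')}w\|\le\|\Delta\rho\|_1+2\|\Delta\underline x\|_1+2\|\Delta\overline x\|_1.$$

Thus (A1) holds after rescaling $\sigma$.

For bounded data the feasible sets are uniformly bounded, so each city with continuous costs has equilibria in a fixed ball. The upper bounds of Table 1 therefore apply to costs that are monotone and Lipschitz on the whole space, with constants depending on the rescaling. For two cities, solvability of the split problem must be assumed, as in [11].

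Suppose in particular that each link cost is a nondecreasing Lipschitz function of its own flow, as in [11, Example 5.2]. Extend it by constants outside the range of feasible flows. The route cost is then the Lipschitz gradient of a convex function, so the first row of Table 1 applies, uniformly in time. The other two rows cover asymmetric interactions between routes.

The feasible sets in Theorem 3.2 are isometric to route-flow polytopes. A prescribed coordinate corresponds to a pair with one route. A coordinate ranging over an interval corresponds to a pair with two routes and constant demand. The hard costs couple different routes, and we claim no lower bound for separable link costs on a known network.

## 5. Conclusion

Under Assumption 3.1, time has a different price for one city and for two. For one city, reusing work improves on grid restarts by a power of $\varepsilon$, except for general monotone costs with merely Lipschitz data. For two cities, independent static solves already have the optimal order, even with affine demand.

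These results concern residuals and give no rate for the distance to the minimum-norm equilibrium curve. The lower bounds are for deterministic methods, and those in Theorem 3.2(i)–(iv) use dimensions that grow as $\varepsilon\to0$. Randomized methods and the logarithmic gap in Theorem 3.2(v) remain open.
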